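# Cox regression with missing failure indicators when the missing mechanism cannot be estimated

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cox model is studied when the probability that a failure is recorded as such is an unknown function of time and auxiliary variables. A partial likelihood is introduced in which each risk set is replaced by a forecast built from the preceding subjects. Its error is controlled by the metric entropy of the *cumulative* hazards of recorded failure, with no smoothness conditions on the covariate or censoring distributions. A finite entropy integral yields an asymptotically normal estimator. For locally rich classes of mechanisms, its variance cannot be improved uniformly by using the subjects of unknown status. When the mechanism is an unknown smooth function of irregular effects on any number of time scales, logarithmic moduli of continuity suffice, and the minimax exponent does not depend on the number of scales. This result assumes a bounded joint density for the time origins. A construction from locally decodable codes shows that without this assumption no polynomial rate is attainable on three or more scales.

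## 1. Introduction

Suppose that $(T_i,C_i,Z_i,W_i,\xi_i)$ $(i=1,\ldots,n)$ are independent copies of $(T,C,Z,W,\xi)$. Here $T$ is the failure time of interest, $C$ is the time of exit for any other reason, $Z$ is a $p$-vector of possibly time-dependent covariates, and $W$ is an auxiliary variable known at entry. Follow-up stops at time 1. Put $X=T\wedge C\wedge1$ and $\delta=1_{(T\le C\wedge 1)}$, and let $\xi$ indicate whether $\delta$ is known. One observes $(X,\xi,\xi\delta,Z,W)$. We write $Y(t)=1_{(X\ge t)}$ and $N(t)=\xi\delta1_{(X\le t)}$.

Under the Cox model [4], the failure hazard given the subject's history, including $W$, is $\lambda_0(t)e^{\beta_0'Z(t)}$. Assume that, given this history, a failure at time $t$ has its status recorded with probability $\rho(t,W)$. Then $M=N-A$ is a martingale, where

$$
A(t)=\int_0^tY(s)e^{\beta_0'Z(s)}b_0(s,W)\,ds,\qquad b_0(t,w)=\lambda_0(t)\rho(t,w).\tag{1.1}
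$$

Nothing is assumed about the recording of other exits, so the indicators need not be missing at random. Our estimators use only the form of $A$, so $\lambda_0$ may also depend on $W$.

Gijbels, Lin and Ying [10] treated indicators that are missing completely at random. They started from the root $\tilde\beta$ of

$$
S_1(\beta)=\sum_{i=1}^n\int\left\{Z_i(t)-\frac{\sum_jY_j(t)e^{\beta'Z_j(t)}Z_j(t)}{\sum_jY_j(t)e^{\beta'Z_j(t)}}\right\}dN_i(t),\tag{1.2}
$$

and reduced its variance with a second estimating function involving the subjects of unknown status. In their closing discussion they regarded a model for the missing process as unavoidable once $\xi$ is related to the other variables. They allowed unequal missing probabilities provided that each can be estimated consistently. Indeed, $n^{-1}S_1(\beta_0)$ converges to an integrated covariance between $Z(t)$ and $\rho(t,W)$ within the risk sets, which in general is not zero. Two examples illustrate the difficulty.

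**Example 1.** (Calendar date). Systems are put into service at different dates $W$. Whether a failed system is diagnosed depends on the workload on the date of failure, so that $\rho(t,W)=f(t+W)$ for a possibly erratic $f$. The mix of designs $Z$ changes with the production date.

**Example 2.** (Several time scales). Whether a cause of death is ascertained depends on the calendar date, the attained age and the time since diagnosis. These equal $t+W_1$, $t+W_2$ and $t+W_3$, and the treatment $Z$ is related to the three origins in an unknown way.

Most regression methods for missing causes of failure use a parametric model for the missing probability or for the cause [1, 9, 16, 17]. Alternatively, one may view (1.1) as a continuously stratified Cox model. Its information bound was found by Sasieni [20], and kernel or spline estimators for this and related models are studied in [5, 15, 22]. These require smooth hazards and smooth conditional distributions given $W$. For two time scales, Efron [7] used parametric effects, while [13] avoided smoothing in an additive hazards model. In uncensored regression, balancing weights remove the need for a smooth design when the class of regression functions is small [12, 14]. That approach meets two obstacles here. The class of hazards is not even totally bounded, because $\lambda_0$ is arbitrary. Moreover, the risk sets are outcomes, so weights chosen to balance them need not be predictable.

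This paper shows that $\beta_0$ can be estimated without estimating the missing mechanism. In Section 2, we construct an estimator whose error depends on the class of functions $b_0$ only through their integrals over time, and we obtain asymptotic normality under a finite entropy integral. In Section 3, we show that irregular effects on any number of time scales satisfy this condition under logarithmic smoothness. Section 4 gives lower bounds for the variance and the rate, and shows that three time scales differ fundamentally from two. Section 5 describes what remains open.

Our construction adapts the defensive forecasting of Vovk, Takemura and Shafer [25], an idea which goes back to Levin. We combine it with Dudley's chaining (see [24]), a bias correction in the spirit of [14], and the self-orthogonality device of online calibration (see, e.g., [18]).

## 2. Cox regression under a general missing mechanism

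Time integrals are over $[0,1]$ unless otherwise indicated, and $W$ takes values in a standard Borel space. Define

$$
\mu(t,w)=\frac{E\{Y(t)e^{\beta_0'Z(t)}Z(t)\mid W=w\}}{E\{Y(t)e^{\beta_0'Z(t)}\mid W=w\}},\qquad
\mathcal I=E\int\{Z(t)-\mu(t,W)\}^{\otimes2}dA(t).
$$

Fix constants $K,c_0>0$, a compact convex set $\Theta$, a probability measure $\nu$, and a uniformly bounded class $\mathcal B$ of measurable functions $b(t,w)$.

*Regularity conditions.*

- (C1) $\beta_0\in\Theta$. The paths of $Z$, held constant after $X$, are left-continuous and satisfy $|Z(0)|+\int|dZ|\le K$.
- (C2) $P(X=1\mid W)\ge c_0$ almost surely.
- (C3) The smallest eigenvalue of $\mathcal I$ is at least $c_0$.
- (C4) $b_0\in\mathcal B$, and the law of $W$ is bounded by $K\nu$.

From now on $C$ and $c$ denote positive constants that do not depend on $n$ or on the particular law satisfying these conditions. We measure a function by its integral over time:

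$$
|\phi|_w=\sup_{u\le1}\Big|\int_0^u\phi(t,w)dt\Big|,\qquad\|\phi\|^2=\int|\phi|_w^2\,\nu(dw).\tag{2.1}
$$

Let $\|\cdot\|_P$ and $\|\cdot\|_n$ be the seminorms obtained when $\nu$ is replaced by the true and the empirical law of $W$. Suppose that $\mathcal B$ is totally bounded under $\|\cdot\|$. For $l\ge0$, let $\mathcal B_l\subset\mathcal B$ be a $2^{-l}$-net of minimal cardinality, and set $\mathcal B_{-1}=\{0\}$. Put

$$
h_l=1+l+\log|\mathcal B_l|,\qquad a_l=2^{-l}h_l^{1/2},\qquad
R_n=\inf_{m\ge0}\Big\{2^{-m}+n^{-1/2}\sum_{l=0}^ma_l\Big\}.\tag{2.2}
$$

The condition $\sum a_l<\infty$ says that the entropy integral of $\mathcal B$ under (2.1) is finite.

We now replace the risk sets in (1.2) by forecasts. Let $\mathcal O$ be the set of pairs $o=(x,z)$, where $x\in[0,1]$ and $z$ is a left-continuous path with $|z(0)|+\int|dz|\le K$. By Helly's theorem, $\mathcal O$ is compact in $[0,1]\times L^1$. Write $O_i=(X_i,Z_i)$. The set $\mathcal Q$ of probability measures $Q$ on $\mathcal O$ with $Q(x=1)\ge c_0$ is convex, weakly compact and metrizable. For $Q\in\mathcal Q$, define

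$$
S^{(j)}(\beta,t;Q)=\int1_{(x\ge t)}e^{\beta'z(t)}z(t)^{\otimes j}Q(do),\qquad
\bar z=\frac{S^{(1)}}{S^{(0)}},\qquad\Sigma=\frac{S^{(2)}}{S^{(0)}}-\bar z^{\otimes2}.
$$

Given forecasts $Q_1,\ldots,Q_n\in\mathcal Q$, let $\hat\beta$ maximize over $\Theta$ the concave function

$$
\ell(\beta)=\sum_{i=1}^n\int\{\beta'Z_i(t)-\log S^{(0)}(\beta,t;Q_i)\}dN_i(t).\tag{2.3}
$$

Denote its gradient by $U(\beta)$ and its negative Hessian by $J(\beta)=\sum_i\int\Sigma(\beta,t;Q_i)dN_i(t)$.

The forecasts will be chosen to control three functions of $(\beta,t;o,Q)$, each of which has mean zero when $o$ is drawn from $Q$:

$$
g^{(1)}=1_{(x\ge t)}e^{\beta'z(t)}\{z(t)-\bar z\},\qquad
g^{(2)}=1_{(x\ge t)}e^{\beta'z(t)}[\{z(t)-\bar z\}^{\otimes2}-\Sigma],\qquad
g^{(3)}=\bar z'g^{(1)}.
$$

By Lemma 1(i) at the end of this section, every coordinate of these functions has an expansion $\sum_{r\ge1}c_r(\beta)g_r(t;o,Q)$ in a common sequence $g_r$. Let

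$$
D^{(a)}(\beta,\phi)=\sum_i\int g^{(a)}(\beta,t;O_i,Q_i)\phi(t,W_i)dt,\qquad
D_r(\phi)=\sum_i\int g_r(t;O_i,Q_i)\phi(t,W_i)dt.
$$

With $m_i(t)=\bar z(\beta_0,t;Q_i)$, we have

$$
U(\beta_0)=\sum_i\int(Z_i-m_i)dM_i+D^{(1)}(\beta_0,b_0).\tag{2.4}
$$

Enumerate as $u_0,u_1,\ldots$ the functions $1_{(t\le q)}1_{(w\in F)}$, where $q$ is rational and $F$ ranges over a countable generating algebra. Put

$$
\Phi_l=\{b-b':b\in\mathcal B_l,\ b'\in\mathcal B_l\cup\mathcal B_{l-1}\}\cup\{u_l\}.
$$

To each index $\theta=(l,\phi,r,\pm)$ with $\phi\in\Phi_l$, attach the weight $\varpi_\theta=2^{-l-r-2}/|\Phi_l|$, the number $\eta=\pm2^l(h_l/n)^{1/2}$, and the function

$$
e_\theta(w,o,Q)=\exp\Big\{\eta\int g_r(t;o,Q)\phi(t,w)dt-\tfrac12\eta^2|\phi|_w^2\Big\}.
$$

The weights sum to 1. Set $L_{\theta,i}=\prod_{j\le i}e_\theta(W_j,O_j,Q_j)$ and $L_i=\sum_\theta\varpi_\theta L_{\theta,i}$, so that $L_0=1$. Recursively, take $Q_i$ to be the first member $Q$ of a fixed dense sequence in $\mathcal Q$ for which

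$$
\sup_{Q'\in\mathcal Q}\int\sum_\theta\varpi_\theta L_{\theta,i-1}e_\theta(W_i,o,Q)\,Q'(do)\le(1+n^{-1})L_{i-1}.\tag{2.5}
$$

Lemma 1(ii) shows that this rule is well defined. It uses only $W_i$ and the first $i-1$ subjects.

**Theorem 2.1.** *Under* (C1)–(C4), $E|\hat\beta-\beta_0|\le CR_n$.

A bias of order $n^{-1/2}$ may remain. To remove it, let $l_n$ be the largest $l\ge0$ with $2^l|\mathcal B_l|\le\log n$, or 0 if there is none. Let $\hat b$ minimize over $\mathcal B_{l_n}$ the criterion

$$
\hat\Delta(b)=\sum_{l\ge0}2^{-l}\Big|n^{-1}\sum_i\int u_l(t,W_i)\{dN_i(t)-Y_i(t)e^{\hat\beta'Z_i(t)}b(t,W_i)dt\}\Big|.
$$

Define

$$
\hat\beta^*=\hat\beta-J(\hat\beta)^{-1}D^{(1)}(\hat\beta,\hat b),\tag{2.6}
$$

with $\hat\beta^*=\hat\beta$ if $J(\hat\beta)$ is singular.

**Theorem 2.2.** *Suppose that $P$ satisfies* (C1)–(C4), *that $\beta_0$ is interior to $\Theta$, and that $\sum a_l<\infty$. Then*

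$$
n^{1/2}(\hat\beta^*-\beta_0)=\mathcal I^{-1}n^{-1/2}\sum_i\int\{Z_i(t)-\mu(t,W_i)\}dM_i(t)+o_p(1)\xrightarrow d\mathcal N(0,\mathcal I^{-1}),
$$

*and $n^{-1}J(\hat\beta)\xrightarrow p\mathcal I$. The same limits hold, with centering at the true value $\beta_n$, along any sequence of laws satisfying* (C1)–(C4) *that converges to $P$ in total variation and has $\beta_n\to\beta_0$ and $b_n\to b_0$ uniformly.*

**Remarks.** (1) The matrix $\mathcal I$ is the information bound for model (1.1) with unrestricted $b_0$ [20]. It is attained although $\mu(t,w)$ is merely measurable in $w$. Theorem 4.1 considers the additional data available when the indicators are missing at random.

(2) If $\log|\mathcal B_l|=O(2^{ql})$ with $q>2$, then $R_n=O(n^{-1/q})$. Lemma 2 and Theorem 4.2 show that this exponent cannot be improved for any $q>2$.

(3) Suppose that $W\in[0,1]^d$ and that $b(t,\cdot)$ lies in a fixed Hölder ball of order $\alpha$ for every $t$, with no regularity in $t$. At level $j$ of its Faber–Schauder expansion, the time integral of $b$ has $2^j$ coefficients, each in $C2^{-j}$ times that ball. Cover those with $2^j\le1/\varepsilon$ to accuracy $\varepsilon/\log(1/\varepsilon)$ using [24, Theorem 2.7.1]. This gives entropy $\varepsilon^{-\max(1,d/\alpha)}$ up to logarithms. Thus Theorem 2.2 covers the continuously stratified model whenever $\alpha>d/2$.

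(4) The proof of Theorem 2.1 uses (C4) only to ensure that $b_0$ is bounded and that $\mathcal B_l$ is a finite set of bounded functions, one of which is within $C2^{-l}$ of $b_0$ under $\|\cdot\|_P$.

*Proof of Theorem 2.1.* Let $\mathcal G_i$ be generated by $W_1,\ldots,W_n$ and the data on the first $i$ subjects. Then $Q_i$ is $\mathcal G_{i-1}$-measurable, and the conditional law of $O_i$ given $\mathcal G_{i-1}$ belongs to $\mathcal Q$ by (C2). Hence (2.5) gives $EL_n\le e$, and $\zeta=\log^+L_n$ has mean at most $e$.

Take logarithms in $\varpi_\theta L_{\theta,n}\le L_n$, use both signs of $\eta$, and note that $\log(1/\varpi_\theta)\le C(h_l+r)$. We obtain, simultaneously for all $l$, $r$ and $\phi\in\Phi_l$,

$$
|D_r(\phi)|\le Cr\,n^{1/2}a_l\{1+\zeta+4^l\|\phi\|_n^2\}.\tag{2.7}
$$

Let $b^l$ be a nearest point to $b_0$ in $\mathcal B_l$. Then $b^l-b^{l-1}\in\Phi_l$, and $E\|b^l-b^{l-1}\|_n^2\le C4^{-l}$ by (C4). Also, $|D_r(\phi)|\le n\|\phi\|_n$ for every bounded $\phi$, by Lemma 1(i). Telescoping gives, for $-1\le j\le m$,

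$$
E|D_r(b_0-b^j)|\le Cr\Big\{n^{1/2}\sum_{j<l\le m}a_l+n2^{-m}\Big\}.\tag{2.8}
$$

Taking $j=-1$ and summing against $|c_r(\beta_0)|$, we find

$$
E|D^{(a)}(\beta_0,b_0)|\le CnR_n\qquad(a=1,2,3).\tag{2.9}
$$

The first term of (2.4) is a sum of bounded $\mathcal G_i$-martingale differences. Since $R_n\ge n^{-1/2}$, it follows that $E|U(\beta_0)|\le CnR_n$.

Write $\mu_i(t)=\mu(t,W_i)$. The variables $\int\Sigma(\beta_0,t;Q_i)dM_i$ and $\int(Z_i-\mu_i)(\mu_i-m_i)'dA_i$ are also bounded martingale differences, the latter by the definition of $\mu$. Therefore

$$
J(\beta_0)=n\mathcal I+\sum_i\int(\mu_i-m_i)^{\otimes2}dA_i-D^{(2)}(\beta_0,b_0)+r_n,\qquad E|r_n|\le Cn^{1/2}.\tag{2.10}
$$

The second term is nonnegative definite. By (2.9) and Markov's inequality, the smallest eigenvalue of $J(\beta_0)$ is at least $c_0n/2$ outside an event of probability at most $CR_n$.

The matrix $\Sigma(\beta,t;Q)$ is the covariance of $z(t)$ under an exponentially tilted law. The tilted laws at $\beta$ and $\beta_0$ have density ratio between $e^{-2K|\beta-\beta_0|}$ and $e^{2K|\beta-\beta_0|}$. Since a variance is a minimal mean squared deviation,

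$$
e^{-2K|\beta-\beta_0|}J(\beta_0)\le J(\beta)\le e^{2K|\beta-\beta_0|}J(\beta_0).\tag{2.11}
$$

Outside the exceptional event, $\ell(\hat\beta)\ge\ell(\beta_0)$ thus implies $|\hat\beta-\beta_0|\le Cn^{-1}|U(\beta_0)|$. The result follows because $\Theta$ is bounded. □

*Proof of Theorem 2.2.* Now $R_n=O(n^{-1/2})$. We first show that the forecasts approach $\mu$. By the martingale property used for (2.10),

$$
\sum_i\int|\mu_i-m_i|^2dA_i=\sum_i\int(Z_i-m_i)'\mu_i\,dA_i-D^{(3)}(\beta_0,b_0)+O_p(n^{1/2}).
$$

The first term on the right equals $\sum_i\int g^{(1)}(\beta_0,t;O_i,Q_i)'(\mu b_0)(t,W_i)dt$. Each coordinate of $\mu b_0$ can be approximated within any $\varepsilon>0$ in $L^1(dt\times P_W)$ by a finite linear combination of the $u_l$. The contribution of that combination is $O_p(n^{1/2})$ by (2.7), and the remainder has absolute mean at most $Cn\varepsilon$. Together with (2.9), this shows that

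$$
n^{-1}\sum_i\int|\mu_i-m_i|^2dA_i\to0
$$

in probability, and hence in mean by boundedness. Consequently $\sum_i\int(\mu_i-m_i)dM_i=o_p(n^{1/2})$. By (2.10) and (2.11), $n^{-1}J(\beta)\xrightarrow p\mathcal I$ uniformly on shrinking neighborhoods of $\beta_0$. Expanding $U(\hat\beta)=0$ and using (2.4), we get

$$
n\mathcal I(\hat\beta-\beta_0)=\sum_i\int(Z_i-\mu_i)dM_i+D^{(1)}(\beta_0,b_0)+o_p(n^{1/2}).\tag{2.12}
$$

Next we show that $\|\hat b-b_0\|_P\xrightarrow p0$. Let $s(t,w)=E\{Y(t)e^{\beta_0'Z(t)}\mid W=w\}$ and

$$
\Delta(b)=\sum_l2^{-l}\Big|E\int\{u_ls(b_0-b)\}(t,W)dt\Big|.
$$

Since $|\mathcal B_{l_n}|\le\log n$ for large $n$, Chebyshev's inequality and the consistency of $\hat\beta$ give $\max_{\mathcal B_{l_n}}|\hat\Delta-\Delta|=o_p(1)$. The functions $u_ls$ have uniformly bounded variation in $t$, so $\Delta(b)\le C\|b-b_0\|$. As $l_n\to\infty$, we obtain $\Delta(\hat b)=o_p(1)$.

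Consider any sequence in $\mathcal B$ along which $\Delta\to0$. It converges weakly to $b_0$ in $L^2(dt\times P_W)$, because it is bounded and $s\ge c$. By total boundedness, each of its subsequences has a further subsequence whose time integrals converge in $L^2(P_W;C[0,1])$. The limit must be the time integral of $b_0$. This proves the consistency of $\hat b$.

Let $\hat b^l$ be a nearest point to $\hat b$ in $\mathcal B_l$, with $\hat b^{l_n}=\hat b$. For fixed $j$, write

$$
\hat b-b_0=\sum_{j<l\le l_n}(\hat b^l-\hat b^{l-1})+(\hat b^j-b^j)+(b^j-b_0).
$$

The sets $\Phi_l$ with $l\le l_n$ have $O(\log^3n)$ elements in all, and $4^{-l_n}\ge(\log n)^{-2}$. By Chebyshev's inequality, with probability tending to 1 all these elements satisfy $\|\phi\|_n^2\le\|\phi\|_P^2+4^{-l_n}$. With probability tending to 1 we also have $\|\hat b^j-b^j\|_P\le C2^{-j}$. On these events, (2.7) gives

$$
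\sup_{\beta\in\Theta}|D^{(1)}(\beta,\hat b-b^j)|\le C(1+\zeta)n^{1/2}\sum_{l\ge j}a_l.
$$

Letting $m\to\infty$ in (2.8) gives $E\sup_\beta|D^{(1)}(\beta,b^j-b_0)|\le Cn^{1/2}\sum_{l>j}a_l$. Since $j$ is arbitrary, $D^{(1)}(\hat\beta,\hat b-b_0)=o_p(n^{1/2})$. Moreover, (2.8) and the bound on $\nabla c_r$ in Lemma 1(i) yield

$$
D^{(1)}(\hat\beta,b_0)-D^{(1)}(\beta_0,b_0)=O_p(n^{1/2})|\hat\beta-\beta_0|=O_p(1).
$$

The correction in (2.6) therefore cancels the second term of (2.12), and the central limit theorem applies.

Finally, consider a sequence of laws as in the statement. The constants in (2.7)–(2.11) are common to all of them. Convergence in total variation implies $L^1$ convergence of the conditional expectations defining $\mu$. Hence the information matrices converge, and a combination of the $u_l$ that approximates $\mu b_0$ under $P$ also approximates its counterpart for large $n$. The criterion $\hat\Delta$ still converges to the function $\Delta$ defined under $P$, and the squared seminorms $\|\cdot\|_P^2$ converge uniformly on bounded classes. The preceding steps thus apply, with the central limit theorem for bounded triangular arrays. □

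**Lemma 1.** (i) *There are real functions $g_r(t;o,Q)$, continuous in $(o,Q)$ as elements of $L^1[0,1]$, such that*

$$
\int g_r(t;o,Q)Q(do)=0,\qquad\Big|\int g_r(t;o,Q)\phi(t,w)dt\Big|\le|\phi|_w .
$$

*Each coordinate of $g^{(1)},g^{(2)},g^{(3)}$ equals $\sum_rc_r(\beta)g_r$ on $\Theta$, with $\sum_rr\sup_\Theta(|c_r|+|\nabla c_r|)<\infty$.*

(ii) *Rule* (2.5) *defines a measurable $Q_i$.*

*Proof.* (i) Every $\beta$-derivative of $g^{(a)}$ is a polynomial in $1_{(x\ge t)}e^{\beta'z(t)}$, $z(t)$, the $S^{(j)}$ and $1/S^{(0)}$. For bounded $\beta$ we have $S^{(0)}\ge c$, so these functions of $t$ are uniformly bounded and of uniformly bounded variation. They are also $L^1$-continuous in $(o,Q)$. For $S^{(j)}$ this holds because it is the $Q$-integral of a continuous map from the compact space $\mathcal O$ into $L^1$.

Multiply each coordinate of $g^{(a)}$ by a smooth compactly supported function of $\beta$ that equals 1 on $\Theta$, and expand the product in a trigonometric series on a cube containing the support. Measured by the norm $|g(1)|+\int|dg|$, the coefficients decay faster than any power of the frequency, uniformly in $(o,Q)$. They inherit the continuity and the zero $Q$-mean. Divide each nonzero coefficient by the supremum of its norm over $(o,Q)$, and list the results in order of increasing frequency as $g_1,g_2,\ldots$. The required inequality follows by integration by parts.

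(ii) Denote the integral in (2.5) by $\Psi(Q,Q')$. Since $e_\theta\le\sup_xe^{x-x^2/2}=e^{1/2}$, the series converges uniformly. Thus $\Psi$ is continuous on $\mathcal Q\times\mathcal Q$ and affine in $Q'$. Part (i) and Hoeffding's lemma give $\int e_\theta(w,o,Q)Q(do)\le1$, so $\Psi(Q,Q)\le L_{i-1}$.

Fan's inequality [8] states that a continuous function on the square of a compact convex set, concave in its second argument, satisfies $\min_Q\max_{Q'}\Psi(Q,Q')\le\max_Q\Psi(Q,Q)$. Hence (2.5) holds on a nonempty open set, which meets the dense sequence. The supremum in (2.5) may be taken over the same sequence, so the choice is measurable. □

## 3. Cox regression under missingness on several time scales

Let $W=(W_1,\ldots,W_k)\in[0,1]^k$ consist of time origins, so that there are $k+1$ time scales $t,t+W_1,\ldots,t+W_k$. For $\kappa>0$, let $\mathcal B^\kappa$ be the class of functions

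$$
b(t,w)=\lambda(t)\,G\{t,w,f_1(t+w_1),\ldots,f_k(t+w_k)\}.\tag{3.1}
$$

All the ingredients are unknown. The function $\lambda$ is measurable with $0\le\lambda\le K$. It represents the baseline hazard times any factor of $\rho$ that depends on $t$ alone. The function $G$ has period 2 in each argument and continuous derivatives of orders $0,\ldots,5k+3$ bounded by $K$. Each $f_a$ takes values in $[0,1]$, has period 2, and satisfies

$$
\|f_a(\cdot+h)-f_a\|_2\le K\{\log(1/h)\}^{-\kappa}\qquad(0<h\le1/2),\tag{3.2}
$$

where $\|\cdot\|_2$ is the normalized $L^2$ norm over a period. Periodicity only specifies how the functions are continued outside the range in which they are used. We take $\nu$ to be uniform, so (C4) asks for a bounded joint density of the origins.

**Theorem 3.1.** *Suppose that* (C1)–(C4) *hold with $\mathcal B=\mathcal B^\kappa$. For every $k\ge1$ and $n\ge2$,*

$$
E|\hat\beta-\beta_0|\le Cn^{-\min(\kappa,1/2)}(\log n)^5.
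$$

*If $\kappa>5/2$, then $\sum a_l<\infty$. In that case $E|\hat\beta-\beta_0|\le Cn^{-1/2}$, and Theorem 2.2 applies at interior $\beta_0$.*

**Remarks.** (1) Model (3.1) contains the multiplicative mechanism $\rho=\prod_af_a(t+W_a)$ and additive logistic mechanisms with bounded effects. It also permits an unknown link and unknown smooth interactions.

(2) Functions of bounded variation, and Hölder functions of any positive order, satisfy (3.2) for every $\kappa$ with a suitable $K$. The smoothness required of the $f_a$ does not grow with $k$.

(3) The reason for the result is that an oscillation on one time scale survives integration along a subject's follow-up only if it is matched by oscillations on the other scales. This makes the class of cumulative hazards far smaller than the class of hazards. We quantify the effect by controlling a multilinear average through the largest Fourier coefficient of one factor, as is customary in additive combinatorics [21].

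*Proof of Theorem 3.1.* By Lemma 2 below, $a_l\le C(1+l)^{3/2-\kappa}$ if $\kappa>1/2$, and $a_l\le C2^{l\{1/(2\kappa)-1\}}(1+l)^{7/2}$ if $\kappa\le1/2$. Take $m=\lceil\min(\kappa,1/2)\log_2n\rceil$ in (2.2) and apply Theorem 2.1. The first bound on $a_l$ is summable when $\kappa>5/2$. □

**Lemma 2.** *The logarithm of the $\varepsilon$-covering number of $\mathcal B^\kappa$ under $\|\cdot\|$ is at most $CH(\varepsilon)$, where*

$$
H(\varepsilon)=\begin{cases}\varepsilon^{-2}\{\log(e+1/\varepsilon)\}^{3-2\kappa},&\kappa>1/2,\\ \varepsilon^{-1/\kappa}\{\log(e+1/\varepsilon)\}^{7},&\kappa\le1/2.\end{cases}
$$

*Proof.* We may use complex-valued centers outside the class, at the cost of doubling the radius. For complex functions of period 2, write

$$
\Pi(f_0,\ldots,f_k)(t,w)=f_0(t)\prod_{a=1}^kf_a(t+w_a).
$$

Let $\Pi_r(w)$ be the coefficient of $e^{i\pi rt}$ in its Fourier series in $t$. By Parseval's identity, the mean of $|\Pi_r(w)|^2$ over $[0,2]^k$ is the convolution

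$$
q(r)=(|\hat f_0|^2*\cdots*|\hat f_k|^2)(r).
$$

Since $|\int_0^ue^{i\pi rt}dt|\le2/(1+|r|)$ for $u\le1$, Minkowski's inequality yields

$$
\|\Pi\|\le C\sum_r\frac{q(r)^{1/2}}{1+|r|}\le C\prod_{a=0}^k\|f_a\|_2.\tag{3.3}
$$

Suppose that all $\|f_a\|_2\le1$, and let $0<\gamma\le1/2$. Then $\sum q(r)\le1$, so the terms with $|r|>\gamma^{-2}$ contribute at most $C\gamma$ to (3.3). If one factor has all its Fourier coefficients bounded by $2\gamma$, then also $q(r)\le4\gamma^2$ for all $r$. In that case

$$
\|\Pi\|\le C\gamma\log(1/\gamma).\tag{3.4}
$$

*Step 1: bounded frequencies.* For $\Omega\ge2$, let $\mathcal T(\Omega)$ consist of the products $\Pi$ in which all $\|f_a\|_2\le1$ and $f_1,\ldots,f_k$ are trigonometric polynomials of degree at most $\Omega$. Removing from $f_0$ the frequencies beyond $k\Omega+\gamma^{-2}$ affects only the terms with $|r|>\gamma^{-2}$, and so costs $C\gamma$.

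Now round the real and imaginary parts of all remaining coefficients toward zero, to multiples of $\gamma$. The rounded factors and the rounding errors have $L^2$ norm at most 1. Replacing one factor at a time and using (3.4), the total error is at most $C\gamma\log(1/\gamma)$. Each rounded factor is described by an integer vector of dimension at most $C(\Omega+\gamma^{-2})$ whose squared Euclidean norm, and hence $\ell^1$ norm, is at most $\gamma^{-2}$. There are at most $\{C(\Omega+\gamma^{-2})\}^{\gamma^{-2}}$ such vectors. Thus the $\varepsilon$-entropy of $\mathcal T(\Omega)$ is at most

$$
C\varepsilon^{-2}\log^2(e+1/\varepsilon)\log(\Omega+1/\varepsilon).\tag{3.5}
$$

This holds for all $\varepsilon>0$, since $\mathcal T(\Omega)$ is bounded by (3.3).

*Step 2: products.* Let $\mathcal T$ consist of the products with all $|f_a|\le1$ for which $f_1,\ldots,f_k$ satisfy (3.2) with $K=1$. Averaging the square of (3.2) over $0<h<1/\Omega$ gives

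$$
\sum_{|\omega|>\Omega}|\hat f_a(\omega)|^2\le(\log\Omega)^{-2\kappa}.
$$

Put $\Omega_j=2^{2^j}$, and let $\Pi^j$ be the product obtained by truncating $f_1,\ldots,f_k$ at degree $\Omega_j$. By multilinearity, $\|\Pi-\Pi^j\|\le C2^{-\kappa j}$, and $\Pi^j-\Pi^{j-1}$ is a sum of $k$ elements of $C2^{-\kappa j}\mathcal T(\Omega_j)$.

For small $\varepsilon$, let $j_0$ be the largest $j$ with $\Omega_j\le\varepsilon^{-1/2}$, so that $2^{j_0}\asymp\log(1/\varepsilon)$. Let $j_1$ be the least $j\ge j_0$ with $2^{-\kappa j}\le\varepsilon$.

To cover the functions $\Pi^{j_0}$, first cover the truncated factors within $\varepsilon$ in $L^2$. This takes entropy $C\Omega_{j_0}\log(1/\varepsilon)$. The supremum and total variation in $t$ of their product have $L^2(\nu)$ norm at most $C\Omega_{j_0}$. By integration by parts, it then suffices to cover the Lipschitz functions $u\mapsto\int_0^uf_0$ uniformly within $\varepsilon/\Omega_{j_0}$. The total entropy is at most $C\Omega_{j_0}/\varepsilon\le C\varepsilon^{-3/2}$.

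For $j_0<j\le j_1$, cover $\Pi^j-\Pi^{j-1}$ within $\varepsilon(j-j_0)^{-2}$ by (3.5). Adding the covers gives a $C\varepsilon$-cover of $\mathcal T$ with entropy at most

$$
C\varepsilon^{-3/2}+C\varepsilon^{-2}\log^2(1/\varepsilon)\sum_{j_0<j\le j_1}(j-j_0)^42^{(1-2\kappa)j}\le CH(\varepsilon).
$$

*Step 3: the function $G$.* Expand $G$ in a Fourier series indexed by $m\in\mathbb Z^{2k+1}$. Its coefficients are bounded by $C(1+|m|)^{-5k-3}$. Since $w_a=(t+w_a)-t$, each resulting term of (3.1) is a product $\Pi$. Its $a$th factor, for $a\ge1$, has the form $\exp[i\pi\{m_as+m_a'f_a(s)\}]$ and satisfies (3.2) with constant $C(1+|m|)$. Therefore

$$
\mathcal B^\kappa\subset\sum_md_m\mathcal T,\qquad d_m=C(1+|m|)^{-4k-3},\qquad\sum_md_m^{1/2}<\infty.
$$

Cover $d_m\mathcal T$ within $\varepsilon d_m^{1/2}$. For all but finitely many $m$, the single center 0 suffices. Since $H(x\varepsilon)\le CH(\varepsilon)/x$ for $x$ bounded away from zero, the resulting $C\varepsilon$-cover has entropy at most $C\sum_md_m^{1/2}H(\varepsilon)$. □

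## 4. Lower bounds for the variance and the rate

The estimators of Section 2 make no distinction between unknown statuses and recorded nonfailures. The following bounds allow estimators to use all the data. They hold even when the indicators are known to be *missing at random*, by which we mean that the probability $\rho(t,W)$ applies to every exit before time 1. In this section $Z$ is constant in time, and $\lambda_c(t,Z,W)$ denotes the hazard of $C$.

We call $\mathcal B$ *rich at* $b_0$ if there is a linear space $\mathcal U$ of bounded functions, dense in $L^2(dt\times P_W)$, such that $b_0(1+\varepsilon u)\in\mathcal B$ for each $u\in\mathcal U$ and all small $|\varepsilon|$. The class $\mathcal B^\kappa$ is rich whenever the bounds on $G$ are strict, with $\mathcal U$ the trigonometric polynomials.

**Theorem 4.1.** *Let $P$ be a missing at random law satisfying* (C1)–(C4) *with a constant larger than $c_0$. Suppose that $\beta_0$ is interior, that $\mathcal B$ is rich at $b_0$, and that $\lambda_0,\lambda_c,\rho$ and $1-\rho$ are bounded and bounded away from zero. Let $\check\beta_n$ be any estimator such that $n^{1/2}(\check\beta_n-\beta_n)$ has the same limit law along all sequences of missing at random laws that satisfy* (C1)–(C4), *keep the law of $(Z,W)$ fixed, and have $(\beta,\lambda_0,\lambda_c,\rho)$ converging uniformly to their values under $P$. If this limit law has a covariance matrix, that matrix is at least $\mathcal I^{-1}$.*

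For the next two results, take $p=1$, $\Theta=[-1,1]$, $K$ sufficiently large and $c_0$ sufficiently small. Let $\mathcal P_\kappa$ be the set of missing at random laws satisfying (C1)–(C4) with $\mathcal B=\mathcal B^\kappa$. Let $\mathcal P_\kappa^+$ be the larger set in which the law of $W$ on $[0,1]^k$ is unrestricted.

**Theorem 4.2.** *For every $k\ge1$, every $\kappa>0$ and all large $n$,*

$$
\inf_{\check\beta}\sup_{P\in\mathcal P_\kappa}E|\check\beta-\beta_0|\ge cn^{-\min(\kappa,1/2)}.
$$

**Theorem 4.3.** *For every $k\ge2$, every $\kappa>0$ and all large $n$,*

$$
\inf_{\check\beta}\sup_{P\in\mathcal P_\kappa^+}E|\check\beta-\beta_0|\ge\exp\{-C(\log n\,\log\log n)^{1/2}\}.
$$

**Remarks.** (1) When $\sum a_l<\infty$, the estimator $\hat\beta^*$ meets the requirement of Theorem 4.1 and attains the bound. If $W$ is absent and $\rho$ is constant under $P$, then $\mathcal I^{-1}$ is the asymptotic covariance of $\tilde\beta$. Thus the estimator that serves as an intermediate step in [10] has the optimal variance once arbitrarily small time-dependent departures from complete randomness must be tolerated.

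(2) Theorems 3.1 and 4.2 determine the minimax exponent $\min(\kappa,1/2)$ for every number of time scales. The bound in Theorem 4.3 decreases more slowly than any power of $n$, however large $\kappa$ may be.

(3) Theorem 4.3 fails for $k=1$. In that case, for $\Pi\in\mathcal T$, truncating $f_1$ at degree $\Omega=\exp(\varepsilon^{-1/\kappa})$ and discarding the $\Pi_r$ with $|r|>\varepsilon^{-2}$ costs $O(\varepsilon)$ at every $w$. By the Cauchy–Schwarz inequality, the Fourier coefficients of each remaining $\Pi_r$ have $\ell^1$ norm at most 1. Random sampling of its terms approximates it within $\varepsilon^2$, in $L^2$ of any law, by an average of $O(\varepsilon^{-4})$ members of a fixed set of $O(\Omega)$ functions. This gives nets of entropy $O(\varepsilon^{-6-1/\kappa})$ that do not depend on the law of $W$. Step 3 of Lemma 2 and Remark (4) of Section 2 then give a polynomial rate.

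(4) The random signs in the proof of Theorem 4.1 follow the approach of Robins and Ritov [19]. The connection between locally decodable codes and complicated multiple correlations, used for Theorem 4.3, is developed in [2, 3].

*Proof of Theorem 4.1.* Under $P$, the hazards of a recorded failure, a recorded nonfailure and an exit of unknown status are

$$
\alpha_1=b_0e^{\beta_0'Z},\qquad\alpha_0=\rho\lambda_c,\qquad\alpha_*=(\alpha_1+\alpha_0)(1/\rho-1).
$$

Fix $u\in\mathcal U^p$. Let $P_\theta$ be the law of the observed data in which $\alpha_1$ is replaced by $\alpha_{1,\theta}=b_0(1-\theta'u)e^{(\beta_0+\theta)'Z}$, while $\alpha_0$ and $\alpha_*$ are unchanged. This family is differentiable in quadratic mean, with score $\int(Z-u)dM$ and information $\mathcal I_u=E\int(Z-u)^{\otimes2}dA$. Its members need not be missing at random, but we can approximate them by mixtures of laws that are.

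Fix a vector $v$, and put $\theta=n^{-1/2}v$, $\varepsilon=n^{-1/4}$, $\rho_\theta=\rho(1-\theta'u)$ and

$$
\psi=\varepsilon^{-2}\{\rho_\theta\alpha_*-(1-\rho_\theta)(\alpha_{1,\theta}+\alpha_0)\}.
$$

The expression in braces vanishes at $\theta=0$, so $\psi$ is bounded uniformly in $n$. For a measurable function $\sigma(t)$ with values $\pm1$, consider the missing at random law with regression parameter $\beta_0+\theta$ and

$$
\lambda_0^\sigma=\lambda_0(1+\varepsilon\sigma),\qquad\rho^\sigma=\frac{\rho_\theta}{1+\varepsilon\sigma},\qquad\lambda_c^\sigma=\frac{\alpha_0+\varepsilon\sigma\psi}{\rho^\sigma}.
$$

These functions converge uniformly to those of $P$, and $\lambda_0^\sigma\rho^\sigma=b_0(1-\theta'u)$. For large $n$ the law therefore satisfies (C1)–(C4), whatever $\sigma$ is. Its three observable hazards are

$$
\alpha_{1,\theta},\qquad\alpha_0+\varepsilon\sigma\psi,\qquad(\alpha_{1,\theta}+\alpha_0+\varepsilon\sigma\psi)\{(1+\varepsilon\sigma)/\rho_\theta-1\}.
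$$

By the choice of $\psi$, each equals the corresponding hazard of $P_\theta$ plus $\sigma(t)$ times a bounded function not involving $\sigma$.

Now let $\sigma$ take independent random signs on $m$ equal subintervals, and let $m\to\infty$ with $n$ fixed. The integrals of the perturbations have variance $O(1/m)$, and the signs at distinct exit times are eventually independent. The averaged joint density thus converges almost everywhere to that of $P_\theta^n$. By Scheffé's lemma, the convergence holds in total variation.

The assumption on $\check\beta_n$ applies to every sequence of choices of $\sigma$, and hence uniformly in $\sigma$. It follows that $n^{1/2}(\check\beta_n-\beta_0-\theta)$ has the same limit under $P_\theta^n$ for every $v$. In other words, $\check\beta_n$ is regular in this parametric family. By the convolution theorem [23, Theorem 8.8], its limiting covariance is at least $\mathcal I_u^{-1}$. Letting $u\to\mu$ in $L^2$ completes the proof. □

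*Proof of Theorem 4.2.* We first describe a family that is also used in the next proof. Let $Z=\pm1$. Given functions $F_0,F_*$ bounded by 1 in absolute value and a number $0\le\Delta\le1/16$, set

$$
P(Z=z\mid W)=\frac{1+zF_*/2}{2},\qquad
\lambda_0(t)e^{\beta_0z}=\frac{1+F_0(t)/2}{4(1+z\Delta)},\qquad
\lambda_c=1-\lambda_0e^{\beta_0Z}.\tag{4.1}
$$

This is a Cox model with $\beta_0=-\operatorname{artanh}\Delta$. The total exit hazard is 1, so $X$ has a fixed law and is independent of $(Z,W)$. Given $(X,Z,W)$ with $X<1$, the variables $\delta$ and $\xi$ are independent with means $\lambda_0(X)e^{\beta_0Z}$ and $\rho(X,W)$. Subjects with $X=1$ have known status. We shall always have $\rho\ge1/16$, so (C1)–(C3) hold.

Let $P_0$ denote a law with $F_0=F_*=0$, $\Delta=0$ and constant $\rho$. Suppose that a mixture of $n$-fold products of laws (4.1), all with the same $\Delta$, is within $1/2$ of $P_0^n$ in total variation. Then the two risks of any estimator sum to at least $\Delta/2$, and the minimax risk is at least $\Delta/4$. Taking $F_0=F_*=0$ and $\Delta=cn^{-1/2}$ gives the lower bound $cn^{-1/2}$.

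We also note that

$$
\|f(\cdot+h)-f\|_2\le C\varepsilon\min\{1,(\Omega h)^{1/2}\},\qquad\varepsilon=c(\log\Omega)^{-\kappa},\tag{4.2}
$$

implies (3.2) when $c$ is small. To see this, treat $h\ge\Omega^{-2}$ and $h<\Omega^{-2}$ separately, using $(\Omega h)^{1/2}\le h^{1/4}$ in the second case.

Let $W$ be uniform and take $\rho=1/2$ under $P_0$. For $\omega\in\{1,\ldots,\Omega\}$ and $\varepsilon$ as in (4.2), define $P_\omega$ by

$$
F_0(t)=\cos2\pi\omega t,\quad F_*=\cos2\pi\omega W_1,\quad\rho=\tfrac12\{1+\varepsilon\cos2\pi\omega(t+W_1)\},\quad\Delta=\varepsilon/16.
$$

By (4.2), $P_\omega\in\mathcal P_\kappa$. If $x$ and $y$ are independent uniform angles, then $x$, $y$ and $x+y$ are pairwise independent, and $E\cos x\cos y\cos(x+y)=1/4$. Hence averaging over the two phases $2\pi\omega X$ and $2\pi\omega W_1$ turns the conditional probabilities of the events

$$
\{Z=z\},\qquad\{Z=z,\xi=1\},\qquad\{Z=z,\xi\delta=1\}\tag{4.3}
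$$

into their values under $P_0$. These events determine the law of $(Z,\xi,\xi\delta)$.

Write $dP_\omega/dP_0=1+\Psi_\omega$. For $X<1$ and each value of $(Z,\xi,\xi\delta)$, the function $\Psi_\omega$ is therefore a trigonometric polynomial in the two phases with no constant term. Its degree and coefficients are bounded and do not depend on $\omega$. For $X=1$, it equals $(Z/2)\cos2\pi\omega W_1$. Bessel's inequality, applied to each of its finitely many monomials, gives $\sum_\omega(E_0\Psi_\omega\Psi_{\omega'})^2\le C$ for every $\omega'$. The chi-squared divergence of the uniform mixture from $P_0^n$ is thus

$$
\Omega^{-2}\sum_{\omega,\omega'}\{(1+E_0\Psi_\omega\Psi_{\omega'})^n-1\}\le C^n\Omega^{-2}\sum_{\omega,\omega'}|E_0\Psi_\omega\Psi_{\omega'}|\le C^{n+1}\Omega^{-1/2}.
$$

This tends to zero when $\log\Omega$ is a sufficiently large multiple of $n$. Then $\Delta\ge cn^{-\kappa}$, which proves the theorem. □

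*Proof of Theorem 4.3.* Let $\mathbb F$ be the field with 512 elements. We use two results that underlie Efremenko's three-query codes [6]. The first rests on a theorem of Grolmusz [11].

(a) For all large $d$, there are at least $\exp\{c(\log d)^2/\log\log d\}$ vectors $v_l\in\mathbb Z_{511}^d$ such that $\langle v_l,v_l\rangle=0$ and $\langle v_l,v_{l'}\rangle\in\{1,147,365\}$ for $l\ne l'$.

(b) There are a generator $\gamma$ of the multiplicative group of $\mathbb F$ and a trinomial $R(y)=\sum_{a=0}^2r_ay^{e_a}$ over $\mathbb F$, with $e_0=0$, such that $R(1)=1$ and $R(\gamma^j)=0$ for $j\in\{1,147,365\}$.

Choose $n^3$ vectors as in (a), with $\log d\le C(\log n\log\log n)^{1/2}$. Let $\sigma_1,\ldots,\sigma_{n^3}$ be independent and uniform on $\mathbb F$, and put $\Gamma(x)=\sum_l\sigma_l\gamma^{\langle v_l,x\rangle}$. Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. By (a) and (b),

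$$
\prod_{a=0}^2\chi\{r_a\Gamma(x+e_av_l)\}
=\chi\Big\{\sum_{l'}\sigma_{l'}\gamma^{\langle v_{l'},x\rangle}R(\gamma^{\langle v_{l'},v_l\rangle})\Big\}
=\chi(\sigma_l\gamma^{\langle v_l,x\rangle}).\tag{4.4}
$$

We next place this identity on the time axis. Expand the fractional part of a real number $s$ in base $B=511dn^3$. Let $x(s)\in\mathbb Z_{511}^d$ consist of its first $d$ digits reduced modulo 511, and let $y(s)$ be its next digit. For $a=1,2$, let $w_{la}\in[0,1)$ have as its first $d$ digits the coordinates of $e_av_l$, taken in $\{0,\ldots,510\}$, and no further nonzero digits. If none of the first $d$ digits of $t$ exceeds $B-511$, then no carry occurs, and

$$
x(t+w_{la})=x(t)+e_av_l,\qquad y(t+w_{la})=y(t).\tag{4.5}
$$

Independently for each digit $y$, and independently of the $\sigma_l$, choose signs $(s_0(y),s_1(y),s_2(y))$ uniformly among the triples with product 1. Define

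$$
F_a(s)=s_a(y(s))\,\chi\{r_a\Gamma(x(s))\}\qquad(a=0,1,2).
$$

Give each subject an index $\tau$ uniform on $\{1,\ldots,n^3\}$ and the origins $W=(w_{\tau1},w_{\tau2},0,\ldots,0)$. We may reveal $\tau$ to the statistician, and condition on it in (4.1). Use $F_0$ as just defined, together with

$$
F_*=1_{(\sigma_\tau=0)}-\frac1{512},\qquad
\rho=\prod_{a=1}^2\frac{1+\varepsilon F_a(t+W_a)}2,\qquad\Delta=\frac{\varepsilon^2}{2048}.
$$

The $F_a$ are constant on intervals of length $1/\Omega$, where $\Omega=B^{d+1}$. With $\varepsilon$ as in (4.2), every resulting law belongs to $\mathcal P_\kappa^+$. Let $P_0$ have the same law of $(\tau,W)$ and $\rho=1/4$.

The law of $(\tau_i,X_i)_{i\le n}$ is common to all these distributions. With probability $1-O(1/n)$, the $\tau_i$ are distinct, the digits $y(X_i)$ of the subjects with $X_i<1$ are distinct, and (4.5) holds at all those $X_i$. Condition on such a configuration, and first average the joint likelihood over the signs $s_a(y)$. These averages are independent across subjects. For each subject with $X<1$, products of one or two of $F_0(X)$, $F_1(X+W_1)$, $F_2(X+W_2)$ average to zero. By (4.4) and (4.5), the product of all three is $\chi(\sigma_\tau\gamma^{\langle v_\tau,x(X)\rangle})$.

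The $i$th factor of the averaged likelihood therefore depends on $\sigma_1,\ldots,\sigma_{n^3}$ only through $\sigma_{\tau_i}$, and these variables are independent. For every $j$,

$$
EF_*=0,\qquad E\chi(\sigma_\tau\gamma^j)=0,\qquad E\{F_*\chi(\sigma_\tau\gamma^j)\}=1/512.
$$

For $X<1$, the averaged probabilities of the events (4.3) are consequently

$$
\frac12,\qquad\frac18,\qquad\frac{1+z\varepsilon^2/2048}{32(1+z\Delta)}=\frac1{32}.
$$

These are their values under $P_0$. For $X=1$, only the first is relevant. The mixture is thus within $O(1/n)$ of $P_0^n$ in total variation, and the minimax risk is at least $\Delta/4\ge c(\log\Omega)^{-2\kappa}$. Finally,

$$
\log\Omega=(d+1)\log B\le\exp\{C(\log n\log\log n)^{1/2}\},
$$

which gives the stated bound. □

## 5. Discussions

The essential assumption on the missing mechanism is that, among failures, it does not depend on $Z$ once time and $W$ are given. Some such restriction is needed for (1.1) to identify $\beta_0$, since a factor $e^{\theta'Z}$ in $\rho$ would be confounded with the relative risk. For the same reason, (1.1) identifies $\lambda_0$ only through the product $\lambda_0\rho$, and we have not treated the cumulative baseline hazard.

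Our results concern what is statistically attainable. Rule (2.5) defines a measurable estimator, but we have no efficient algorithm for it and make no claim about its behavior in small samples.

Three theoretical questions remain. First, for $\kappa\le5/2$, Theorems 3.1 and 4.2 differ by a power of $\log n$. Second, for a class that is not rich, such as the purely multiplicative one, a variance smaller than $\mathcal I^{-1}$ may be attainable. Third, we do not know whether every positive Hölder order permits root-$n$ estimation on three time scales when the law of the origins is arbitrary. The proof of Theorem 4.3 suggests that this is related to the question of how short a three-query locally decodable code can be.
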